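# The Continuum Limit of Graphs Fitted to Vector Data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning on Graphs, Graph Laplacians, Continuum Limits, Monotone Maps

## Abstract

The hard and soft graphs of Daitch, Kelner and Spielman minimize $\|LX\|_F^2$ under a constraint on the degrees. We find their limit on $n$ independent samples from any compactly supported density in $\mathbb R^d$. The optimal value is almost surely asymptotic to a constant times $n^{1-4/d}$. The constant and the limiting residuals are given by a convex program over matrix fields, in which the constraint on degrees becomes a constraint on determinants. This holds for soft graphs when $d\ge2$ and for hard graphs when $d\ge5$, and the second threshold is sharp. Unlike neighborhood graphs, fitted graphs can have anisotropic limits, and they join clusters that lie far apart.

## 1. Introduction

Suppose that $x_1,\dots,x_n\in\mathbb R^d$ are drawn independently from a density $\rho$, and that a graph is fitted to them by the method of (Daitch et al., 2009). We want to know,

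"What does the fitted graph become as the sample grows?"

For graphs that join nearby points the answer is well understood, *e.g.* (Hein et al., 2007; Ting et al., 2010; García Trillos et al., 2020). When the degrees grow suitably, the quadratic forms of the standard constructions tend to $\int s|\nabla u|^2$, where $s$ is a power of $\rho$. Less is known when the weights are optimized. Wu and Wu (2018) analyze locally linear embedding, whose weights are computed separately in prescribed neighborhoods. Zhang et al. (2023) obtain a pointwise limit for an approximation to the weights of quadratically regularized optimal transport. A fitted graph has no bandwidth, it can be taken to have bounded average degree, and its weights are coupled across the whole sample. We know of no earlier limit theorem for it.

Let us recall the construction. A graph has weights $w_{i,j}=w_{j,i}\ge0$, degrees $d_i=\sum_{j\ne i}w_{i,j}$ and Laplacian $L$. If $X$ is the matrix with rows $x_i$, its error is
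$$f(w)=\|LX\|_F^2=\sum_i\Big|\sum_jw_{i,j}(x_i-x_j)\Big|^2 .$$
Put $p_i=\max(0,1-d_i)$. For $0<\alpha<1$, an *$\alpha$-soft graph* minimizes $f$ subject to
$$\sum_ip_i^2\le\alpha n. \tag{1}$$
A *hard graph* is the case $\alpha=0$.

Our answer is simplest for hard graphs with $d\ge5$. Write $m(A)=(\det A)^{1/d}$. There is a constant $\kappa$, depending only on $d$, such that almost surely
$$n^{4/d-1}f(w)\ \longrightarrow\ \min\Big\{\int\frac{|\operatorname{div}\sigma|^2}{\rho}\ :\ \sigma\succeq0,\ \ m(\sigma)\ge\kappa\rho^{1-2/d}\Big\}.$$
The minimizing matrix field describes the graph itself. For example, let $\rho$ be proportional to $(1-|x|^2)^{(d-2)/4}$ on the unit ball. Then for every $C^1$ function $u$, the form $n^{2/d-1}u^TLu$ tends to a fixed multiple of
$$\int_{|x|<1}(1-|x|^2)^{d/4-1}\big(|\nabla u|^2-\langle x,\nabla u\rangle^2\big)\,dx .$$

The proof uses several ideas from elsewhere. The duality between networks under tension and expansive motions appears in (Rote et al., 2003; Bouchitté et al., 2019), and its continuous form in (Cavalletti & Westdickenberg, 2015). Serre (2018) relates the determinant of a positive matrix field to its divergence. We also use the change of variables of (Minty, 1962), the subadditive method of (Beardwood et al., 1959; Steele, 1981), and the blow-up method of (Fonseca & Müller, 1992). The closest result in spirit is the limit of convex hull peeling (Calder & Smart, 2020), where the affine invariance of the Poisson process also produces a determinant.

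In Section 2, we bound the error on arbitrary point sets. In Section 3, we solve a local problem that defines $\kappa$. In Section 4, we prove the limit theorem, Theorem 4.1. In Section 5, we study the quadratic forms, their anisotropy, the behavior on clusters, and the role of the dimension.

## 2. Bounding the fit

Throughout, $d\ge2$, the $n\ge2$ points are distinct, and $w$ is a hard or $\alpha$-soft graph. For vectors we write $x_{ij}=x_i-x_j$. The letter $C$ denotes constants that do not depend on $n$. We rescale the residuals and the error by
$$y_i=n^{2/d}\sum_jw_{i,j}x_{ij},\qquad F_n=\frac1n\sum_i|y_i|^2=n^{4/d-1}f(w).$$
For all vectors $v_1,\dots,v_n$,
$$n^{2/d}\sum_{i<j}w_{i,j}\langle x_{ij},v_{ij}\rangle=\sum_i\langle y_i,v_i\rangle. \tag{2}$$

### 2.1. Optimality conditions

The degree constraints of the hard graph are linear, and (1) is strictly feasible when $\alpha>0$. So the Karush–Kuhn–Tucker conditions hold. They give numbers $\zeta_i\ge0$ with
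$$n^{2/d}\langle x_{ij},y_{ij}\rangle\ge\zeta_i+\zeta_j\quad\text{for all }i\ne j, \tag{3}$$
with equality when $w_{i,j}>0$. For a hard graph, $\zeta_i=0$ unless $d_i=1$. For a soft graph, $\zeta_i=2\lambda_np_i$ for a single multiplier $\lambda_n\ge0$. In particular the set of pairs $(x_i,y_i)$ is *monotone*, meaning that $\langle x_{ij},y_{ij}\rangle\ge0$.

Summing (3) with weights $w_{i,j}$ gives $F_n=\frac1n\sum\zeta_id_i$. The graph has an edge, so (2) with $v_i=x_i$ shows that $F_n>0$. Thus for a soft graph $\lambda_n>0$ and (1) is tight.

For $z\ge0$, define
$$\varphi(z)=\min_{t\ge0}\big\{zt+\max(0,1-t)^2\big\}.$$
This is $z-z^2/4$ for $z\le2$ and $1$ for $z\ge2$. Since $\varphi(2p_i)=2p_id_i+p_i^2$, we have
$$F_n=\frac1n\sum_i\zeta_i\ \ \text{(hard)},\qquad F_n=\lambda_n\Big(\frac1n\sum_i\varphi(\zeta_i/\lambda_n)-\alpha\Big)\ \ \text{(soft)}. \tag{4}$$

### 2.2. A packing bound

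**Lemma 2.1.** *Suppose the points have diameter at most $D$, and let $\beta=2d/(d+4)$. For every $s>0$,*
$$\#\{i:\zeta_i\ge s\}\le C_d\,n\,\big(D\sqrt{F_n}/s\big)^{\beta}.$$

*Proof.* Let $\tau=D\sqrt{F_n}/s$ and $M=\sqrt{F_n}\,\tau^{-\beta/2}$. At most $nF_n/M^2=n\tau^\beta$ indices have $|y_i|>M$. For the remaining indices with $\zeta_i\ge s$, the points $u_i=x_i/D+y_i/M$ lie in a ball of radius 2. By (3),
$$|u_{ij}|^2\ge\frac{4\langle x_{ij},y_{ij}\rangle}{DM}\ge\frac{8sn^{-2/d}}{DM}.$$
Comparing volumes, there are at most $C_d(1+n(DM/s)^{d/2})=C_d(1+n\tau^\beta)$ of them.

Finally, if any $\zeta_i\ge s$, then (3) gives $s\le2n^{2/d}D\sqrt{nF_n}$. This says that $n\tau^\beta\ge2^{-\beta}$, so the term 1 can be absorbed. $\square$

**Theorem 2.2.** *For any $n$ points of diameter at most $D$, an $\alpha$-soft graph has $f\le C_{d,\alpha}D^2n^{1-4/d}$, and $F_n\le\lambda_n\le C_{d,\alpha}D^2$. If $d\ge5$, a hard graph has $f\le C_dD^2n^{1-4/d}$.*

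*Proof.* In a soft graph at least $\alpha n/2$ vertices have $p_i^2\ge\alpha/2$, and hence $\zeta_i\ge\lambda_n\sqrt{2\alpha}$. Lemma 2.1 gives $\lambda_n\le C_{d,\alpha}D\sqrt{F_n}$, while (4) gives $F_n\le\lambda_n$.

If $d\ge5$ then $\beta>1$. Integrating the tail bound of Lemma 2.1 then gives, for a hard graph, $F_n=\frac1n\sum\zeta_i\le C_dD\sqrt{F_n}$. $\square$

## 3. The local problem

We will see that in a small cube the residuals are close to an affine function of position. So we study (3) under that restriction.

Let $P$ be a finite set of points, $A$ a symmetric positive definite matrix, and $\delta>0$. Call numbers $z_i\in[0,2]$ and vectors $\psi_i$, indexed by $P$, *feasible* if $|\psi_i|\le\delta$ and
$$z_i+z_j\le c_{i,j}:=x_{ij}^TAx_{ij}+\langle x_{ij},\psi_{ij}\rangle\quad\text{for all }i\neq j. \tag{5}$$
Let $G(P,A,\delta)$ be the maximum of $\sum_i\varphi(z_i)$ over feasible $(z,\psi)$.

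The function $G$ is at most $|P|$ and is nondecreasing in $A$ and $\delta$. Restricting a solution shows that it is subadditive in $P$. Scaling a solution shows, since $\varphi$ is concave, that
$$G(P,\theta A,\theta\delta)\ge\theta\,G(P,A,\delta)\quad\text{for }0<\theta\le1. \tag{6}$$

### 3.1. Adding points and gluing solutions

Let us first show that one point has a bounded effect. The argument adapts the extension theorem for monotone sets of (Debrunner & Flor, 1964).

**Lemma 3.1.** *Adding a point to $P$ changes $G(P,A,\delta)$ by at most 2.*

*Proof.* By subadditivity, the increase is at most 1. To bound the decrease, let $(z,\psi)$ be optimal for $P\neq\emptyset$, and let $x_0$ be the new point. For probability vectors $\nu,\theta$ on $P$ and $|\psi_0|\le\delta$, put
$$H(\nu;\theta,\psi_0)=\sum_j\nu_j\big(c_{0,j}-(1-\theta_j)z_j\big).$$
Given $\nu$, choose $\theta=\nu$ and $\psi_0=\sum\nu_j\psi_j$, and write $\bar x=\sum\nu_jx_j$. Then
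$$\sum_j\nu_jc_{0,j}=(x_0-\bar x)^TA(x_0-\bar x)+\sum_{j<k}\nu_j\nu_kc_{j,k}\ge\sum_j\nu_j(1-\nu_j)z_j,$$
so $H\ge0$.

Now $H$ is affine in $\nu$ and affine in $(\theta,\psi_0)$. By the minimax theorem, a single $(\theta,\psi_0)$ makes $H\ge0$ for all $\nu$. Thus $c_{0,j}\ge(1-\theta_j)z_j$ for every $j$. Setting $z_0=0$ and replacing $z_j$ by $(1-\theta_j)z_j$ gives a feasible solution. As $\varphi$ is 1-Lipschitz, we lose at most $\sum\theta_jz_j\le2$. $\square$

**Lemma 3.2.** *Let $U$ be a bounded open set and let $b\ge4/\delta$. Suppose that $(z,\psi)$ is feasible on the points of $P$ in each connected component of $U$ separately. Let $\chi_i=\min(1,\operatorname{dist}(x_i,U^c)/b)$. Put $\psi_i'=\chi_i\psi_i$ in $U$ and $\psi'_i=0$ outside. Put $z_i'=z_i$ if $\chi_i=1$ and $z_i'=0$ otherwise. Then all pairs in $P$ satisfy*
$$z_i'+z_j'\le J_{i,j}\,x_{ij}^TAx_{ij}+\langle x_{ij},\psi'_{ij}\rangle+3(\delta/b)|x_{ij}|^2,$$
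*where $J_{i,j}=1$ if $|x_{ij}|<b$ and the segment $[x_i,x_j]$ lies in $U$, and $J_{i,j}=0$ otherwise.*

*Proof.* If $|x_{ij}|\ge b$, then $|\langle x_{ij},\psi'_{ij}\rangle|\le2(\delta/b)|x_{ij}|^2$ and $z_i'+z_j'\le4\le(\delta/b)|x_{ij}|^2$.

If $|x_{ij}|<b$ and the segment meets $U^c$, then $\chi_i+\chi_j\le|x_{ij}|/b<1$. So $z_i'=z_j'=0$ and $|\psi'_{ij}|\le(\delta/b)|x_{ij}|$.

In the remaining case (5) applies. Assume $\chi_i\ge\chi_j$, and write $\psi'_{ij}=\chi_i\psi_{ij}+(\chi_i-\chi_j)\psi_j$. Then
$$\langle x_{ij},\psi'_{ij}\rangle\ge\chi_i(z_i+z_j)-x_{ij}^TAx_{ij}-(\delta/b)|x_{ij}|^2,$$
and $\chi_i(z_i+z_j)\ge z_i'+z_j'$. $\square$

### 3.2. Poisson points

Let $\Pi$ be a Poisson process of unit intensity in $\mathbb R^d$. Put
$$\Gamma_R(A,\delta)=R^{-d}\,\mathbb E\,G(\Pi\cap[0,R]^d,A,\delta),\qquad g(a)=\inf_{\epsilon>0}\limsup_{R\to\infty}\Gamma_R(aI,\epsilon R),$$
and $g(0)=0$. The next lemma shows that only the determinant of $A$ matters.

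**Lemma 3.3.** *For every positive definite $A$,*
$$\inf_{\epsilon>0}\limsup_{R\to\infty}\Gamma_R(A,\epsilon R)\le g(m(A))\le\sup_{t>0}\liminf_{R\to\infty}\Gamma_R(A,t).$$

*Proof.* Write $A=aT^2$, with $a=m(A)$ and $T$ symmetric of determinant 1. The substitution $x\mapsto Tx$, $\psi\mapsto T^{-1}\psi$ preserves the law of $\Pi$, turns $A$ into $aI$, and changes $|\psi_i|$ by a bounded factor. So we may replace $A$ by $aI$ and the cube by $RW$, where $W=T[0,1]^d$.

For the first inequality, fill all but volume $\eta$ of $W$ by disjoint equal cubes. Subadditivity bounds the left side by $g(a)+\eta$.

For the second, fix $\epsilon>0$. Choose $R_0$ with $\epsilon^{3/2}R_0^2\ge4$ and $\Gamma_{R_0}(aI,\epsilon R_0)\ge g(a)-\epsilon$. Fill all but volume $o(R^d)$ of $RW$ by disjoint open cubes of side $R_0$, and take an optimal solution in each. Apply Lemma 3.2 to the union of the cubes, with $\delta=\epsilon R_0$ and $b=\sqrt\epsilon R_0$. The result is feasible for $(a+3\sqrt\epsilon)I$. The values $z_i$ are discarded on at most a fraction $2d\sqrt\epsilon$ of each cube. By (6), the right side is at least
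$$\frac a{a+3\sqrt\epsilon}\big(g(a)-\epsilon-2d\sqrt\epsilon\big).$$
Now let $\epsilon\to0$. $\square$

We define the constant and the function that appear in the limit by
$$\kappa=\sup_{a>0}\frac{g(a)}{da},\qquad\Psi(s)=\sup_{a\ge0}\big(g(a)-das\big).$$
They depend only on $d$. The function $\Psi$ is convex and nonincreasing, takes values in $[0,1]$, and vanishes exactly when $s\ge\kappa$. Let $\omega$ be the volume of the unit ball. Let $N$ be the distance from the origin to $\Pi$, so that $\Pr(N>t)=e^{-\omega t^d}$.

**Lemma 3.4.** *The function $g$ is continuous and nondecreasing on $[0,\infty)$, and $\Psi(s)\to\Psi(0)=1$ as $s\to0$. Moreover,*
$$\frac{\mathbb EN^2}{2d}\le\kappa\le\frac{2}{d\,\omega^{2/d}}.$$

*Proof.* Let $N_i$ be the distance from $x_i$ to the rest of $\Pi$. The choice $\psi=0$, $z_i=\min(2,aN_i^2/2)$ is feasible, so $g(a)\ge\mathbb E\varphi(aN^2/2)$. Letting $a\to0$ gives the lower bound on $\kappa$. Letting $a\to\infty$ gives $g(a)\to1$, and with it the claim on $\Psi$.

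Given any feasible solution for $aI$, put $u_i=x_i+\psi_i/(2a)$. Then $|u_{ij}|^2\ge(z_i+z_j)/a$, so the open balls of radii $\sqrt{z_i/(2a)}$ about the $u_i$ are disjoint. When $P\subset[0,R]^d$ and $\delta=\epsilon R$, they lie in a cube of side $R'=R(1+\epsilon/a)+2/\sqrt a$. By Hölder's inequality,
$$\sum_i z_i\le2a\,\omega^{-2/d}R'^2|P|^{1-2/d}.$$
Taking expectations gives $g(a)\le2a\omega^{-2/d}$. This bounds $\kappa$ and proves continuity at 0. Continuity elsewhere follows from monotonicity and (6). $\square$

### 3.3. Sampled points

From now on $x_1,x_2,\dots$ are independent with law $\mu=\rho\,dx$ of compact support. We let $K$ be the convex hull of the support and $P_n=\{x_1,\dots,x_n\}$. For almost every $x$, we let $Q_k$ denote the open dyadic cube of side $2^{-k}$ that contains $x$.

**Lemma 3.5.** *Almost surely, the empirical measures converge weakly to $\mu$ and the following hold.*

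*(a) For $\mu$-almost every $x$ and every rational positive definite $A$, the number $g_x=g(\rho(x)^{-2/d}m(A))$ satisfies*
$$\inf_{\epsilon>0}\limsup_k\limsup_n\frac{G(P_n\cap Q_k,\,n^{2/d}A,\,\epsilon2^{-k}n^{2/d})}{n\mu(Q_k)}\le g_x,$$
$$\sup_{t>0}\liminf_k\liminf_n\frac{G(P_n\cap Q_k,\,n^{2/d}A,\,tn^{1/d})}{n\mu(Q_k)}\ge g_x.$$

*(b) Any $o(n)$ cells of the grid of side $n^{-1/d}$ together contain $o(n)$ points of $P_n$.*

*Proof.* (a) By Lemma 3.1, resampling one point changes each numerator by at most 4. By the bounded differences inequality (McDiarmid, 1989) and the Borel–Cantelli lemma, each numerator is almost surely within $o(n)$ of its mean. This holds simultaneously for all dyadic cubes and all rational $A,\epsilon,t$, which suffices by monotonicity.

Let $x$ be a Lebesgue point of $\rho$ with $\rho(x)>0$. We can couple $P_n\cap Q_k$ with a Poisson process of constant intensity $n\rho(x)$ on $Q_k$ so that their symmetric difference has expected size at most $\sqrt n+n\int_{Q_k}|\rho-\rho(x)|$. By Lemma 3.1, passing to that process does not affect the limits.

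Now multiply the points by $(n\rho(x))^{1/d}$ and divide the $\psi_i$ by the same factor. We obtain unit intensity on a cube of side $R=2^{-k}(n\rho(x))^{1/d}$, with matrix $\rho(x)^{-2/d}A$. The two bounds on $|\psi_i|$ become $\epsilon\rho(x)^{-2/d}R$ and $t\rho(x)^{-1/d}$. So Lemma 3.3 applies.

(b) Let $S_\ell=\sum_c\max(0,n_c-\ell)$, where $n_c$ counts the points in cell $c$. Any $j$ cells contain at most $j\ell+S_\ell$ points. Resampling one point changes $S_\ell$ by at most 1, so $S_\ell=\mathbb ES_\ell+o(n)$ almost surely.

Now $\mathbb ES_\ell/n$ is at most the probability that the cell of $x_1$ holds at least $\ell$ other points. By Markov's inequality this is at most $\int\min(1,\bar\rho_n/\ell)\,d\mu$, where $\bar\rho_n$ is the cell average of $\rho$. This tends to $\int\min(1,\rho/\ell)\,d\mu$, which vanishes as $\ell\to\infty$. $\square$

We work on this event from here on, so the remaining arguments are deterministic.

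## 4. The limit of the graphs

Write $A:B=\operatorname{tr}(A^TB)$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. A *stress* is a finite measure $\sigma$ on $K$ with values in the symmetric positive semidefinite matrices. We write $\sigma(x)$ for the density of its absolutely continuous part. It has *force* $y\in L^2(\mu)$ if $-\operatorname{div}\sigma=\rho y$, that is,
$$\int\nabla v:d\sigma=\int\langle v,y\rangle\,d\mu\quad\text{for all }v\in C^1(\mathbb R^d;\mathbb R^d). \tag{7}$$
A stress is *admissible* if it has a force and
$$\int\Psi\big(\rho^{2/d-1}m(\sigma(x))\big)\,d\mu\le\alpha. \tag{8}$$
For $\alpha=0$, condition (8) says that $m(\sigma(x))\ge\kappa\rho^{1-2/d}$ for $\mu$-almost every $x$.

The stress of the fitted graph is
$$\sigma_n=n^{2/d-1}\sum_{i<j}w_{i,j}\,x_{ij}x_{ij}^T\,\ell_{i,j},$$
where $\ell_{i,j}$ is the uniform probability measure on $[x_i,x_j]$. By (2),
$$\int\nabla v:d\sigma_n=\frac1n\sum_i\langle v(x_i),y_i\rangle. \tag{9}$$
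Taking $v(x)=x-x_1$ gives $\operatorname{tr}\sigma_n(K)\le\operatorname{diam}(K)\sqrt{F_n}$.

**Theorem 4.1.** *Let $d\ge2$ and $0<\alpha<1$, or let $d\ge5$ and $\alpha=0$. Among admissible stresses, the squared norm of the force attains a minimum $F\in(0,\infty)$, and all minimizers have the same force $y$. Almost surely, for every choice of fitted graphs:*

*(a) $n^{4/d-1}f(w)\to F$;*

*(b) the empirical measure of the pairs $(x_i,y_i)$ converges weakly to the law of $(x,y(x))$ with $x\sim\mu$;*

*(c) the stresses $\sigma_n$ have bounded mass, and each of their weak limit points is a minimizer.*

### 4.1. Monotone fields

A *monotone field* is a map $v:\operatorname{int}K\to\mathbb R^d$ with $\langle v(x)-v(x'),x-x'\rangle\ge0$. We write $e(v)$ for the symmetric part of its pointwise derivative. We use these facts from (Minty, 1962; Mignot, 1976; Alberti & Ambrosio, 1999).

- Every monotone subset of $\mathbb R^d\times\mathbb R^d$ lies in a maximal one, $\mathcal M$. The domain of $\mathcal M$ contains the interior of the convex hull of that domain, and $\mathcal M$ is locally bounded on this interior.
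- At almost every interior point $x$, $\mathcal M$ has a single value $v(x)$ and is differentiable: $v'=v(x)+\nabla v(x)(x'-x)+o(|x'-x|)$ for $(x',v')\in\mathcal M$.
- The symmetric part of the distributional derivative of $v$ is a positive semidefinite measure, whose absolutely continuous part has density $e(v)$.

We also use the arithmetic–geometric mean inequality for positive semidefinite matrices,
$$A:B\ge d\,m(A)\,m(B). \tag{10}$$
If $B$ is definite, equality holds exactly when $A$ is a nonnegative multiple of $B^{-1}$. For every $B\succeq0$ and $a>0$, the infimum of $A:B$ subject to $m(A)=a$ is $da\,m(B)$.

Let us show that half of (7) survives when $v$ is merely monotone.

**Lemma 4.2.** *Let $\sigma$ be a stress with force $y'$, and let $v\in L^2(\mu)$ be a monotone field. Let $\chi\ge0$ be smooth and compactly supported in $\operatorname{int}K$, with $\sigma(x)\succeq\chi(x)I$ almost everywhere; $\chi=0$ is allowed. Then*
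$$\int e(v):\sigma(x)\,dx+\int\chi\,d(\operatorname{div}v)^{\rm sing}\le\int\langle v,y'\rangle\,d\mu,$$
*where the superscript denotes the singular part.*

*Proof.* Translate so that a closed ball of radius $r$ about 0 lies in $\operatorname{int}K$. For $0<t<1$, the field $v_t(x)=v(tx)$ is bounded and monotone near $K$. Let $\tilde v$ be a mollification of it. Since $e(\tilde v)\succeq0$ on $K$, (7) gives
$$\int\langle\tilde v,y'\rangle\,d\mu\ge\int_Ke(\tilde v):(\sigma(x)-\chi I)\,dx-\int\langle\nabla\chi,\tilde v\rangle\,dx.$$
As the mollifier shrinks, $\tilde v$ and its derivative converge wherever $v_t$ is differentiable. By Fatou's lemma and bounded convergence, the inequality holds for $v_t$.

Comparing $x$ with the points of the ball gives $r|v(x)|\le\langle v(x),x\rangle+C$. Also $\langle v(tx),x\rangle\le\langle v(x),x\rangle$. Hence $|v_t|\le C(|v|+1)$, uniformly in $t$. As $t\to1$, we have $v_t\to v$ almost everywhere and $e(v_t)\to e(v)$ in measure. So the inequality holds for $v$, by Fatou's lemma and dominated convergence. Finally,
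$$-\int\langle\nabla\chi,v\rangle\,dx=\int\chi\operatorname{tr}e(v)\,dx+\int\chi\,d(\operatorname{div}v)^{\rm sing}.\qquad\square$$

### 4.2. Limits along subsequences

In this subsection $d\ge2$ and $0\le\alpha<1$ are arbitrary. We take a subsequence along which $F_n\to F'<\infty$, and we pass freely to further subsequences. So we may assume that $\sigma_n\to\sigma$ weakly, and that the empirical measures of the pairs $(x_i,y_i)$ converge weakly to some $\gamma$.

We may also assume that the sets $\{(x_i,y_i)\}$ converge in the sense of Kuratowski to a closed set $Z$. This means that $Z$ contains all their cluster points, and that each point of $Z$ is a limit of their points. Then $Z$ is monotone and contains the support of $\gamma$. Extend $Z$ to a maximal monotone set $\mathcal M$.

The projection of $Z$ to the first factor has full $\mu$-measure, so the domain of $\mathcal M$ contains $\operatorname{int}K$. Let $y$ be a selection of $\mathcal M$ there. Then $y$ is a monotone field, $\gamma$ is the law of $(x,y(x))$, and $\|y\|^2\le F'$. The second moments of the $y_i$ are bounded, so we may pass to the limit in (9). Thus $\sigma$ has force $y$.

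**Lemma 4.3.** *For any numbers $\lambda_n\to\lambda\in(0,\infty)$,*
$$\limsup_n\frac1n\sum_i\varphi(\zeta_i/\lambda_n)\le\int g\big(\rho^{-2/d}m(e(y))/\lambda\big)\,d\mu.$$

*Proof.* We first check that the $y_i$ stay bounded while $x_i$ stays in a compact subset of $\operatorname{int}K$. Otherwise there are pairs with $x_i\to x\in\operatorname{int}K$, $|y_i|\to\infty$ and $y_i/|y_i|\to\xi$. Monotonicity then gives $\langle x-x',\xi\rangle\ge0$ for all $x'$ in the projection of $Z$, and so for all $x'\in K$. This is impossible at an interior point.

We may assume that $\frac1n\sum\varphi(\zeta_i/\lambda_n)\delta_{x_i}\to\theta\mu$ weakly, with $0\le\theta\le1$. Fix a point $x\in\operatorname{int}K$ at which $\mathcal M$ is differentiable, a rational $A\succ e(y)(x)/\lambda$, and $\epsilon>0$. Put
$$z_i=\min(2,\zeta_i/\lambda_n),\qquad\psi_i=n^{2/d}\big(y_i-y(x)-\nabla y(x)(x_i-x)\big)/\lambda_n.$$
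For large $k$, the pairs $(x_i,y_i)$ with $x_i\in Q_k$ are bounded and their cluster points lie in $\mathcal M$. So for large $k$, and then large $n$, they all have $|\psi_i|\le\epsilon2^{-k}n^{2/d}$. By (3), $(z,\psi)$ is then feasible on $P_n\cap Q_k$ for the matrix $n^{2/d}A$.

Lemma 3.5 and Lebesgue differentiation give $\theta(x)\le g(\rho(x)^{-2/d}m(A))$ for $\mu$-almost every such $x$. Let $A\to e(y)(x)/\lambda$ and integrate. $\square$

We now show that $\sigma$ is admissible. We prove a stronger statement, needed in Section 5: neither long edges nor a small set of vertices help to satisfy (8).

Let $B_n$ be any sets of $o(n)$ sample points. Choose $t_n\to\infty$ so slowly that $t_n^{2d}|B_n|=o(n)$ and $b_n:=t_n^2n^{-1/d}\to0$. Call an edge *good* if it is shorter than $b_n$ and has no endpoint in $B_n$. Let $\sigma_n^0$ be the part of $\sigma_n$ coming from good edges. We may assume that $\sigma_n^0\to\sigma^0\preceq\sigma$.

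**Lemma 4.4.** *The stress $\sigma^0$ satisfies (8). Hence $\sigma$ is admissible.*

*Proof.* We may assume that $\frac1n\sum p_i^2\delta_{x_i}\to\pi\mu$ weakly, where $\int\pi\,d\mu\le\alpha$. Fix an open dyadic cube $Q$ and a rational positive definite $A$. Take an optimal solution for
$$G_n=G(P_n\cap Q,\,n^{2/d}A,\,t_nn^{1/d}).$$
Apply Lemma 3.2 with $P=P_n$, $U=Q\setminus B_n$ and $b=b_n$, noting that $\delta b=t_n^3\ge4$ for large $n$. Multiply its conclusion by $w_{i,j}/n$ and sum over pairs. By (2),
$$\frac1n\sum_iz_i'd_i\le A:\sigma_n^0(Q)+t_nn^{-1/d}\sqrt{F_n}+\frac3{t_n}\operatorname{tr}\sigma_n(K).$$
The last two terms tend to zero.

Only $o(n)$ points lie within $b_n$ of $\partial Q$, because $\mu(\partial Q)=0$. Only $o(n)$ lie within $b_n$ of $B_n$, by Lemma 3.5(b), since that region meets $O(t_n^{2d}|B_n|)$ cells. So $\sum\varphi(z_i')\ge G_n-o(n)$. Using $\varphi(z_i')\le z_i'd_i+p_i^2$ for the points in $Q$, we get
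$$\limsup_nG_n/n\le A:\sigma^0(\overline Q)+\int_Q\pi\,d\mu.$$
Take $Q=Q_k$, divide by $\mu(Q_k)$, and let $k\to\infty$. Since $t_n$ eventually exceeds any fixed $t$, Lemma 3.5 gives, for $\mu$-almost every $x$,
$$g(\rho(x)^{-2/d}m(A))\le A:\sigma^0(x)/\rho(x)+\pi(x).$$
By continuity this holds for all positive definite $A$. Minimize over $A$ with $m(A)=a\rho(x)^{2/d}$, and then take the supremum over $a$. This gives $\pi(x)\ge\Psi(\rho(x)^{2/d-1}m(\sigma^0(x)))$, which proves (8) for $\sigma^0$. It follows for $\sigma$ because $\Psi$ is nonincreasing. $\square$

### 4.3. Proof of Theorem 4.1

By Theorem 2.2, $F_n$ is bounded. So every subsequence has a further subsequence as in Section 4.2. The limit $\sigma$ is nonzero, because it is admissible and $\Psi(0)=1>\alpha$. Since $\operatorname{tr}\sigma(K)=\int\langle x,y\rangle\,d\mu$, we get $F'\ge\|y\|^2>0$.

Let $\sigma'$ be any admissible stress, with force $y'$. We claim that
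$$F'\le d\int m(e(y))\,m(\sigma'(x))\,dx. \tag{11}$$

For soft graphs, Theorem 2.2 lets us assume that $\lambda_n\to\lambda\in(0,\infty)$. By (4) and Lemma 4.3,
$$F'\le\lambda\int g\big(\rho^{-2/d}m(e(y))/\lambda\big)\,d\mu-\lambda\alpha.$$
Apply $g(a)\le\Psi(s)+das$ with $s=\rho^{2/d-1}m(\sigma'(x))$. Together with (8), this gives (11).

For hard graphs, note that $\zeta-\lambda\varphi(\zeta/\lambda)\le\zeta\min(1,\zeta/\lambda)$. Since $\beta>1$ in Lemma 2.1, the average of the right side over the $\zeta_i$ tends to zero as $\lambda\to\infty$, uniformly in $n$. Apply Lemma 4.3 with constant $\lambda$, use $g(a)\le d\kappa a$, and let $\lambda\to\infty$. By (4),
$$F'\le\mathcal I(y),\qquad\text{where}\quad\mathcal I(v)=d\kappa\int\rho^{-2/d}m(e(v))\,d\mu. \tag{12}$$
Together with (8), this again gives (11).

Now (10), (11) and Lemma 4.2 give
$$F'\le\int e(y):\sigma'(x)\,dx\le\int\langle y,y'\rangle\,d\mu\le\|y\|\,\|y'\|\le\sqrt{F'}\,\|y'\|. \tag{13}$$
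So every admissible force has $\|y'\|^2\ge F'$, while the force of $\sigma$ has $\|y\|^2\le F'$. Hence $\sigma$ is a minimizer and $F'=F$. If $\sigma'$ is also a minimizer, then (13) is an equality throughout, which forces $y'=y$ in $L^2(\mu)$. The limits $F'$ and $\gamma$ are therefore the same for all subsequences. $\square$

## 5. Properties of the limit

### 5.1. The quadratic form of the hard graph

In Sections 5.1 and 5.2 we take $\alpha=0$ and $d\ge5$. By (8), (10) and Lemma 4.2, every monotone field $v\in L^2(\mu)$ satisfies
$$\mathcal I(v)\le\int\langle v,y\rangle\,d\mu, \tag{14}$$
and by (12) equality holds at $v=y$. This gives a second formula for the limit,
$$\sqrt F=\max_v\ \mathcal I(v)/\|v\|,$$
where $v$ ranges over monotone fields with $0<\|v\|<\infty$.

For any minimizer $\sigma'$, every step from (12) to (13) is an equality. Let $\Omega$ be the set where $\rho>0$ and $e(y)\ne0$. The equality case of (10) shows that, almost everywhere on $\Omega$, the matrix $e(y)$ is definite and $\sigma'(x)$ is a multiple of its inverse. Equality between (11) and (12) then fixes the determinant of $\sigma'(x)$. So on $\Omega$ it equals
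$$\sigma^*(x)=\kappa\,\rho^{1-2/d}\,m(e(y))\,e(y)^{-1}.$$

Put $\sigma^*=0$ off $\Omega$, and define the *defect*
$$\Delta=\int\langle x,y\rangle\,d\mu-\int\operatorname{tr}\sigma^*\,dx.$$
For every minimizer, $\sigma'-\sigma^*dx$ is positive semidefinite with total trace $\Delta$. In particular, if $\Delta=0$ then $\sigma^*dx$ is the only minimizer.

Let us compare the forms
$$\mathcal E_n(u)=n^{2/d-1}\sum_{i<j}w_{i,j}(u(x_i)-u(x_j))^2,\qquad\mathcal E(u)=\int\nabla u^T\sigma^*\nabla u\,dx.$$
On a sparse graph, small oscillations can usually lower the energy of a smooth function. Part (b) below shows that this does not happen here. The reason is that the coordinates are nearly harmonic, as they are exactly for Voronoi weights (Bou-Rabee & Gwynne, 2024).

**Theorem 5.1.** *Almost surely, the following hold for every $u\in C^1(\mathbb R^d)$.*

*(a) $\mathcal E(u)\le\liminf\mathcal E_n(u)\le\limsup\mathcal E_n(u)\le\mathcal E(u)+\Delta\max_K|\nabla u|^2$.*

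*(b) Suppose $\Delta=0$. If $u_n:P_n\to\mathbb R$ are uniformly bounded and $\frac1n\sum_i|u_n(x_i)-u(x_i)|\to0$, then $\liminf\mathcal E_n(u_n)\ge\mathcal E(u)$.*

*Proof.* It suffices to argue along subsequences as in Section 4.2. On $\Omega$ we have $\sigma^0(x)\preceq\sigma^*(x)$, while Lemma 4.4 gives $m(\sigma^0(x))\ge m(\sigma^*(x))>0$. So $\sigma^0(x)=\sigma^*(x)$ there, and
$$\sigma^*dx\preceq\sigma^0\preceq\sigma. \tag{15}$$

(a) Take $B_n=\emptyset$. The good edges have length tending to zero, so their contribution to $\mathcal E_n(u)$ tends to $\int\nabla u^T\,d\sigma^0\,\nabla u$. The other edges contribute between 0 and $\operatorname{tr}(\sigma_n-\sigma_n^0)(K)\max_K|\nabla u|^2$. Now use (15).

(b) Let $v_i=u_n(x_i)-u(x_i)$. Choose $\eta_n\to0$ so slowly that $B_n=\{x_i:|v_i|>\eta_n\}$ has $o(n)$ elements. Put $\tau_i=n^{2/d}\sum_jw_{i,j}|x_{ij}|^2$. The average of the $\tau_i$ is $2\operatorname{tr}\sigma_n(K)$, which is bounded. Since $\Delta=0$, (15) gives $\sigma^0=\sigma$, and so $\frac1n\sum_{x_i\in B_n}\tau_i\to0$.

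For $h\in C^2(\mathbb R^d)$, Taylor's theorem gives $n^{2/d}|(Lh)_i|\le C(|y_i|+\tau_i)$. So the bilinear form satisfies
$$|\mathcal E_n(u_n-u,h)|\le\frac Cn\sum_i|v_i|(|y_i|+\tau_i)\longrightarrow0.$$
Here the terms with $y_i$ are handled by Cauchy–Schwarz, and those with $\tau_i$ by splitting the sum according to $B_n$. By (a) and polarization,
$$\mathcal E_n(u_n)\ge2\mathcal E_n(u_n,h)-\mathcal E_n(h)\longrightarrow2\mathcal E(u,h)-\mathcal E(h).$$
Let $h\to u$ in $C^1$ on $K$. $\square$

The defect vanishes for a natural class of densities, which includes the uniform density on a ball.

**Theorem 5.2.** *Suppose $\rho$ is rotation invariant, positive almost everywhere on the unit ball, and zero outside it. Then $\Delta=0$, and so $\mathcal E_n(u)\to\mathcal E(u)$ for all $u\in C^1$.*

*Proof.* By uniqueness, $y$ commutes with orthogonal maps. So $y=h(r)x/r$ almost everywhere, where $r=|x|$. Monotonicity of such a field means that $h$ is nonnegative and nondecreasing. The eigenvalues of $e(y)$ are $h'$ in the radial direction and $h/r$ in the others. Let $r_0=\inf\{r:h(r)>0\}$. Then $\Omega=\{r_0<r<1\}$ up to a null set, so $h'>0$ almost everywhere on $(r_0,1)$.

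Define $v_k=q_k(r)x/r$, where
$$q_k(r)=\min(r_0,kh(r))+\int_0^r\min(1,kh'(s))\,ds.$$
Both $q_k$ and $2kh-q_k$ are nonnegative and nondecreasing. So $y+\epsilon v_k$ is monotone for $|\epsilon|<1/(2k)$, and $0\preceq e(v_k)\preceq2k\,e(y)$. We may therefore substitute $y+\epsilon v_k$ in (14) and differentiate under the integral at $\epsilon=0$. As (14) is tight there,
$$\int e(v_k):\sigma^*\,dx=\int\langle v_k,y\rangle\,d\mu.$$

Let $k\to\infty$. On $\Omega$, the ratio $q_k/r$ increases to 1. Also $q_k'=\min(1,kh')+kh'\mathbf 1_{S_k}$, where $S_k=\{0<kh<r_0\}$, and the first term increases to 1. By monotone convergence, it remains to show that the second term contributes $o(1)$.

Its contribution is $\kappa\int_{S_k}\rho^{1-2/d}\,k\,m(e(y))\,dx$. On $S_k$ we have $kh/r\le1$, so $k\,m(e(y))\le(kh')^{1/d}$. By Hölder's inequality, the contribution is at most
$$\kappa\Big(\int_{S_k}\rho^{(d-2)/(d-1)}\,dx\Big)^{1-1/d}\Big(\int_{S_k}kh'\,dx\Big)^{1/d}.$$
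The second integral is at most $d\omega r_0$. The first tends to zero, since the sets $S_k$ decrease to the empty set. $\square$

### 5.2. Anisotropy

Let us verify the example from the introduction. Take $\rho=c(1-|x|^2)^{(d-2)/4}$ on the unit ball, and put
$$\hat\sigma=\kappa c^{1-2/d}(1-|x|^2)^{d/4-1}(I-xx^T),\qquad v=\kappa c^{-2/d}\Big(\frac{3d}2-1\Big)\frac x{\sqrt{1-|x|^2}}.$$
Direct computation gives $m(\hat\sigma)=\kappa\rho^{1-2/d}$ and $-\operatorname{div}\hat\sigma=\rho v$. Also $v\in L^2(\mu)$, and $\hat\sigma x$ vanishes on the sphere. So $\hat\sigma$ is admissible and $F\le\|v\|^2$.

The matrix $e(v)$ is a positive multiple of $(I-xx^T)^{-1}$, so $v$ is monotone and $\mathcal I(v)=\int e(v):\hat\sigma\,dx$. Integration by parts shows that this is $\|v\|^2$, since the boundary term at radius $r$ is $O((1-r^2)^{d/4-1/2})$. By (14), $F\ge\|v\|^2$. Thus $\hat\sigma$ is a minimizer, and $\sigma^*=\hat\sigma$ by Theorem 5.2. Evaluating a beta integral gives
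$$F=\kappa^2c^{-4/d}\,\frac{d(3d-2)^2}{2(d-2)}.$$

At radius $r$, the radial conductivity of this limit is $1-r^2$ times its tangential conductivity. Some anisotropy is unavoidable.

**Theorem 5.3.** *If $\rho$ is continuous and positive on $\operatorname{int}K$, then no minimizer is a scalar measure times the identity.*

*Proof.* Suppose $sI$ is a minimizer. By (7), $\nabla s=-\rho y$ on $\mathbb R^d$. So $s$ is a function in $W^{1,1}(\mathbb R^d)$ that vanishes outside $K$. By (8), $s\ge\kappa\rho^{1-2/d}$.

In Lemma 4.2 we may therefore take $\chi$ positive near any given interior point. Since (13) is an equality, $\operatorname{div}y$ has no singular part in $\operatorname{int}K$. The symmetric distributional derivative of $y$ is positive semidefinite with trace $\operatorname{div}y$, so it has none either. By equality in (10), it is a scalar function times $I$.

When $d\ge3$, such a field is a polynomial of degree at most 2. This is the infinitesimal form of Liouville's theorem on conformal maps (Reshetnyak, 1994), applied to mollifications of $y$. In particular $y$ is bounded, and so $|\nabla s|\le C\rho\le Cs^{d/(d-2)}$.

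It follows that $\log(\epsilon+\min(s,1))$ is Lipschitz on $\mathbb R^d$, uniformly in $\epsilon>0$. It equals $\log\epsilon$ outside $K$, so $\min(s,1)\le C\epsilon$. Thus $s=0$, a contradiction. $\square$

### 5.3. Clusters

A nearest neighbor graph on a large sample has no edges between distant clusters. Fitted graphs behave differently. Let $\rho_0$ be any compactly supported density, let $\xi$ be a unit vector, and put $\rho(x)=\frac12(\rho_0(x)+\rho_0(x-T\xi))$.

**Theorem 5.4.** *Let $d$ and $\alpha$ be as in Theorem 4.1, with $\alpha<1/2$. For every sufficiently large fixed $T$, the total weight $W_n$ of the edges between the two clusters is almost surely $\Theta(n^{1-2/d})$.*

*Proof.* The upper bound holds because $\operatorname{tr}\sigma_n(K)$ is bounded and these edges have length bounded below. In the rest of the proof, constants do not depend on $T$.

Take an admissible stress for $\rho_0$, add its translate, and multiply by $2^{2/d-1}$. The result is admissible for $\rho$, and it shows that $\|y\|^2=F\le C$.

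Suppose that $n^{2/d-1}W_n\to0$ along a subsequence. Then some minimizer $\sigma$ is supported on $K_0\cup(K_0+T\xi)$, where $K_0$ is the convex hull of the support of $\rho_0$. Test (7) with fields that are affine near one piece and zero near the other. This shows that $y$ has mean zero on each piece, that $\operatorname{tr}\sigma(K_0)\le C$, and that
$$\xi^T\sigma(K_0)\xi=\int_{K_0}\langle x,\xi\rangle\langle y,\xi\rangle\,d\mu.$$

For almost all $x$ in the first piece and $x'$ in the second, monotonicity gives
$$T\langle y(x)-y(x'),\xi\rangle\le C(|y(x)|+|y(x')|).$$
Averaging over $x'$ gives $\langle y(x),\xi\rangle\le C(|y(x)|+1)/T$. As $\langle y,\xi\rangle$ has mean zero on $K_0$, we get $\int_{K_0}|\langle y,\xi\rangle|\,d\mu\le C/T$. Hence $\xi^T\sigma(K_0)\xi\le C/T$.

The inequalities of Hadamard and Hölder now give $\int_{K_0}m(\sigma(x))\,dx\le CT^{-1/d}$. Since $\Psi(s)\to1$ as $s\to0$, the part of the integral in (8) over $K_0$ is at least $1/2-o(1)$ as $T\to\infty$. For large $T$ this exceeds $\alpha$, a contradiction. $\square$

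So the indicator of a cluster has energy of the same order in $n$ as the coordinate function $\langle x,\xi\rangle$, however wide the gap.

### 5.4. Low dimensions

Finally, let us show that the condition $d\ge5$ cannot be weakened.

**Theorem 5.5.** *For $d=2,3,4$, there is a smooth compactly supported density for which hard graphs have $n^{4/d-1}f(w)\to\infty$ almost surely.*

*Proof.* On the unit ball, let $h=\exp((1-|x|^2)^{-3})$, $\rho=ch^{-2}$ and $v=hx$. Then $v$ is a monotone field in $L^2(\mu)$. Near the sphere, $\rho^{1-2/d}m(e(v))$ is at least a constant times $h^{4/d-1}(1-|x|)^{-4/d}$. This is not integrable for $d\le4$, so $\mathcal I(v)=\infty$.

If $F_n$ were bounded along a subsequence, Lemma 4.4 would give an admissible stress with some force $y$. Then (10) and Lemma 4.2 would give $\mathcal I(v)\le\|v\|\,\|y\|<\infty$. $\square$

## 6. Conclusions and future work

On large samples, fitted graphs solve a convex program in the continuum, with a determinant in place of the degrees. The program determines the error and the residuals for every compactly supported density, in the dimensions covered by Theorem 4.1. For hard graphs it determines the limiting quadratic form up to the defect $\Delta$.

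We have proved that $\Delta=0$ only for rotation invariant densities on a ball, and we ask whether it holds for every smooth positive density on a convex body. We have not proved convergence of eigenvectors or of harmonic interpolation, which appears to require a compactness theorem for functions of bounded energy. Nor do we know the value of $\kappa$ beyond the bounds of Lemma 3.4. It would also be interesting to treat hard graphs on uniform samples in dimensions 3 and 4, and samples from a curved manifold.
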